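\documentclass[pre,aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\sgn}{\mathrm{sgn}}
\begin{document}

\title{Protecting every follower from a watchful coalition in the co-action minority game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the co-action minority game, $2N+1$ agents who follow a common strategy can each win on a fraction $N/(2N+1)$ of the days. We ask what long-time payoff a common strategy can guarantee, almost surely, to \emph{each} of its $h$ followers, when the other $f$ agents form a hostile coalition that sees where every individual went on earlier days. The followers know $h$ and $f$, but have no identities, toss independent coins, and see only the attendance record. If $h-f\ge3\sqrt f$, we show that the answer is exactly $N'/(2N'+1)$, with $N'=N-\lfloor f/2\rfloor$. In particular, for $N\ge2$, a single hostile agent can be made harmless. For large $h$, this formula has a sharp threshold of validity at $h-f\sim\gamma\sqrt h$, where $\gamma=[(107+51\sqrt{17})/(64\pi)]^{1/2}\approx1.256$. We also find, for large $h$ and all $f$, the leading term of the amount by which the best guarantee falls short of $1/2$.
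\end{abstract}

\maketitle

\section{Introduction}

The Minority Game of Challet and Zhang~\cite{cz} is a standard model of competition for a scarce resource. Each day, $2N+1$ agents pick one of two restaurants, and those in the less crowded one win. Sasidevan and Dhar~\cite{sd} studied a version with fully rational agents, the co-action minority game. For this version, Rajpal and Dhar~\cite{rd} showed how the agents can give themselves identification numbers (IDs), using only the attendance record, and then enter a cycle in which each wins on $N$ days out of every $2N+1$. No equal sharing can give more.

Rajpal and Dhar point out that their scheme needs the cooperation of everybody. They also discuss, for three agents, how a coalition could leave an outsider with nothing. Their cycle is indeed fragile. In it, $N$ agents always go to restaurant A, and win on the even days of the cycle. If any other agent decides to join them on those days, these $N$ agents never win again. The defector pays nothing, as he would have lost on those days anyway.

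This suggests a question: how much can a common strategy promise to every agent who follows it, whatever the others do? We allow the others to collude, to watch individuals, and to choose their victims. The followers remain anonymous, and cannot tell who is attacking or who is being attacked.

Suppose that there are $h$ followers and $f$ hostile agents, and that these numbers are known. Without watching anyone, the coalition can hold the followers to the fair share of a game with $2N'+1$ agents, where $N'=N-\lfloor f/2\rfloor$. We construct a strategy that gives each follower this share whenever $h-f\ge3\sqrt f$. For large $h$, the margin $h-f$ that is really needed is asymptotically $\gamma\sqrt h$, with $\gamma\approx1.256$. Thus the share can be defended against up to about $N-0.628\sqrt N$ hostile agents. Beyond this threshold, we determine the best guarantee asymptotically. The threshold comes from a conflict between two uses of the followers who are not under attack. They can shield the victims by making the attendance noisy, or balance them by behaving predictably, but they cannot do both fully.

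Earlier work on repeated minority and anti-coordination games has studied equilibrium payoffs~\cite{rss} and the learning of fair schedules~\cite{cf}. An equilibrium ensures that a deviator does not gain, but allows him to hurt others. Protection of the others is called immunity in Ref.~\cite{adgh}. Ge \emph{et al.}~\cite{ge} show that a single player of a symmetric game cannot in general secure an equal share. Guarantees for groups of players with distinct roles are studied in Refs.~\cite{vsk,azar,brice}. To our knowledge, the guarantee considered here has not been determined before.

Our strategy uses Blackwell's approachability method~\cite{blackwell}. We apply it to all the names that a follower might hold, much as Ref.~\cite{branzei} applies it to all possible types of an opponent. We also use the largest-first rule of Graham~\cite{graham} for dividing weights into two piles. Our bound for that rule is an elementary relative of Hill's theorem on dividing measures with atoms~\cite{hill}, where the fractions $k/(2k+1)$ also occur. What we add is a randomized division suited to the minority game, and an attack that matches it asymptotically.

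Section~\ref{model} sets up the problem and states the results. Section~\ref{limits} describes some simple attacks. Section~\ref{strategy} gives the strategy and the exact values, and shows that the strategy can be combined with that of Rajpal and Dhar. Section~\ref{large} treats large $h$, and Section~\ref{summary} lists some open questions.

\section{Definition of the Model}
\label{model}

There are $2N+1\ge3$ agents. On a given day, let $x_i=+1$ if agent $i$ goes to A, and $x_i=-1$ if she goes to B. The sum $S=\sum_ix_i$ is odd, and is announced at the end of the day. With $\sigma=\sgn\,S$, the payoff of agent $i$ is $(1-x_i\sigma)/2$. We call $x_i\sigma$ her \emph{loss}.

Of the agents, $h\ge1$ are \emph{followers}. They all use the same strategy, which may depend on $h$ and $f=2N+1-h$. It gives a follower's choice as a function of the attendance record and of her private random seed. The seeds are independent and identically distributed.

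The other $f$ agents form the \emph{coalition}. They know the strategy, act jointly, have their own source of randomness, and see the choice of every agent on all earlier days. They do not see the followers' seeds, or their choices for the current day. We write $D\in\{-f,-f+2,\dots,f\}$ for the sum of the coalition's choices. As its members are free to imitate followers, $f$ need only be an upper bound on the number who really deviate.

A strategy \emph{guarantees} a payoff if, for every behavior of the coalition, almost surely the lower limit of the average daily payoff of every follower is at least that large. Let $V(h,f)$ be the supremum of the payoffs that can be guaranteed, and let
\begin{equation}
\delta(h,f)=1-2V(h,f)
\end{equation}
be the corresponding loss.

Two odd integers govern the answer:
\begin{equation}
h^*=2\lfloor h/2\rfloor+1=2N'+1,\qquad a=\max(h-f,1).
\end{equation}
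We also need the function
\begin{equation}
F(R)=\begin{cases}1+R,&0\le R\le1/2,\\ 2(1+R)\sqrt{R(1-R)},&1/2\le R\le2/3,\end{cases}
\end{equation}
and the numbers
\begin{equation}
K_a=\max_{0\le R\le2/3}\frac{F(R)}{a+R},\qquad \beta=K_a\sqrt{\frac{2}{\pi h}},\qquad \gamma=\sqrt{\frac{107+51\sqrt{17}}{64\pi}}.
\end{equation}
We prove the following four statements.

\medskip\noindent\textbf{(A)} \emph{If $h-f\ge3\sqrt f$, then $V(h,f)=N'/(2N'+1)$, and this value is attained. In particular, $V(2N,1)=N/(2N+1)$ for all $N\ge2$. For $N=1$, in contrast, $V(2,1)=1/4$.}

\medskip\noindent\textbf{(B)} \emph{For every $\epsilon>0$ there is an $h_0$ such that, for all $h\ge h_0$ and all $f\ge0$ with $h+f$ odd,}
\begin{equation}
\max\Big\{\frac1{h^*},\,(1-\epsilon)\beta\Big\}\le\delta(h,f)\le\max\Big\{\frac1{h^*},\,(1+\epsilon)\beta\Big\}.
\label{main}
\end{equation}
\emph{Moreover, for such $h$, we have $V(h,f)=N'/(2N'+1)$ if $h-f\ge(\gamma+\epsilon)\sqrt h$, and $V(h,f)<N'/(2N'+1)$ if $h-f\le(\gamma-\epsilon)\sqrt h$.}

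\medskip\noindent\textbf{(C)} \emph{If the rules are changed so that the coalition also sees the followers' current choices before moving, the best guarantee is exactly $(a-1)/(2a)$, for all $h$ and $f$.}

\medskip\noindent\textbf{(D)} \emph{Let $\eta>0$. Each strategy constructed for (A)--(C) can be modified, keeping its guarantee, so that when all $2N+1$ agents follow it they reach the cycle of Ref.~\cite{rd}. The mean time needed exceeds that of the algorithm of Ref.~\cite{rd} by at most $\eta$.}

\medskip
Two standard facts will be used repeatedly. First, since $S-x_i$ is even, $\sigma$ equals $x_i$ when $S-x_i=0$, and otherwise does not depend on $x_i$. So if $x_i$ has mean $m_i$ and is independent of the other choices,
\begin{equation}
\E[x_i\sigma]=m_i\,\E[\sigma]+(1-m_i^2)\,\Prob(S-x_i=0).
\label{pivot}
\end{equation}
The last term is the price of tossing a coin: an agent who breaks a tie always loses.

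The second fact is the local limit theorem for independent, not necessarily identical, coins (see Ref.~\cite{pitman}). There is an absolute constant $C$ with the following property. If $Y$ is a sum of independent $\pm1$ variables, with variance $s^2>0$, then for every integer $y$ of the same parity as $Y$,
\begin{equation}
\Big|\Prob(Y=y)-\sqrt{\frac{2}{\pi s^2}}\;e^{-(y-\E Y)^2/(2s^2)}\Big|\le\frac{C}{s^2}.
\label{llt}
\end{equation}

\section{Limits on the Guaranteed Payoff}
\label{limits}

Give the followers fixed weights $\lambda_i\ge0$, not all zero. Suppose that, against any strategy, the coalition can ensure on every day that
\begin{equation}
\sum_i\lambda_i\,\E[x_i\sigma]\ge\delta_1\sum_i\lambda_i.
\label{attack}
\end{equation}
Then $\delta(h,f)\ge\delta_1$. Indeed, by Fatou's lemma, an almost sure guarantee also bounds the upper limit of each follower's expected average loss.

The simplest attack needs no watching. If $h$ is odd, the coalition divides itself equally between the restaurants. If $h$ is even, one member runs the followers' strategy with his own seed, and the rest divide equally. In both cases, $S$ is the sum of the choices of $h^*$ exchangeable agents, whose losses add up to $|S|\ge1$. Hence
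\begin{equation}
\delta(h,f)\ge\frac1{h^*},\qquad\text{that is,}\qquad V(h,f)\le\frac{N'}{2N'+1}.
\label{blind}
\end{equation}

Watching has the following effect. Fix the complete record of everybody's choices up to yesterday. The event that this record occurs is an intersection of conditions, one on each follower's seed and one on the coalition's randomness. Given the record, the followers' choices today are therefore \emph{independent}. The coalition can compute their means, and choose $D$ accordingly.

For example, take two followers X and Y, and one hostile agent Z. If X is about to choose A with conditional probability $p$, let Z independently do the same. Whatever Y does, X wins only if she avoids Y while Z joins Y. This has probability $p(1-p)\le1/4$. Thus $V(2,1)\le1/4$, which is less than the fair share $1/3$.

Finally, suppose that the coalition sees the current choices, as in (C). It selects $a$ followers once and for all, and every day joins the majority of these. That restaurant then has at least $(a+1)/2+f\ge N+1$ visitors. The losses of the $a$ victims add up to at least $1$, so no payoff above $(a-1)/(2a)$ can be guaranteed.

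\section{A Coordination Strategy to Protect Every Follower}
\label{strategy}

The followers do not try to agree on IDs, since the coalition could disturb any such procedure. Instead, each privately draws a \emph{name} from a long list $1,\dots,M$, where $M\ge h$. Everyone keeps the same ledger, which estimates how much is owed to each name, whether or not anybody holds it. Each day's choices are then arranged to favor the names that are owed most.

A \emph{plan} is a vector $(m_1,\dots,m_M)\in[-1,1]^M$. Under it, a follower with name $z$ uses a fresh coin to choose A with probability $(1+m_z)/2$. Let $P_z$ be the largest possible probability that the other $2N$ agents then split equally. The maximum is taken over all $D$, and all assignments of distinct names other than $z$ to the other followers. Put $c_z=(1-m_z^2)P_z$. If the names are distinct, Eq.~(\ref{pivot}) shows that a follower $i$ with name $z$ has, for every $D$,
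\begin{equation}
\E[x_i\sigma]\le\E[m_z\sigma+c_z].
\label{proxy}
\end{equation}
The quantity $m_z\sigma+c_z$ is public, although her actual loss is not.

Given weights $\lambda_z\ge0$ with sum $W$, define the \emph{cost} of a plan as
\begin{equation}
\max_\sigma\sum_z\lambda_z(m_z\sigma+c_z),
\end{equation}
where $\sigma$ runs over the values that can occur under the plan when the names are distinct. We first show the following.

\medskip\noindent\emph{Let $0\le\delta_0\le1$. If for every $M\ge h$ and all weights there is a plan of cost at most $\delta_0W$, then the payoff $(1-\delta_0)/2$ can be guaranteed.}
\medskip

Fix such a plan in advance for each weight vector. Divide time into rounds, the $n$-th lasting $n^3$ days. At the start of round $n$, each follower draws a new name uniformly from a list of length $M=hn^2$, and all ledger entries $Q_z$ are set to zero. Each day, the followers use the plan for the weights $\lambda=Q$. They then make the update
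\begin{equation}
Q_z\to\max(0,\,Q_z+\xi_z),\qquad \xi_z=m_z\sigma+c_z-\delta_0.
\end{equation}
Two followers share a name in round $n$ with probability at most $h/(2n^2)$. By the Borel--Cantelli lemma, this almost surely happens in only finitely many rounds.

In every other round, the bound on the cost gives $\sum_zQ_z\xi_z\le0$ each day. Since $|\xi_z|\le2$, the sum $\sum_zQ_z^2$ grows by at most $4M$ per day. Also, $Q_z$ is at least the sum of the values of $\xi_z$ so far in the round. Hence, summing over the first $t$ days of the round,
\begin{equation}
\sum(m_z\sigma+c_z)\le\delta_0t+2\sqrt{Mt}\qquad\text{for every }z.
\end{equation}
Up to day $T$ there are $O(T^{1/4})$ rounds, so for fixed $h$ the square-root terms add up to $O(T^{7/8})$.

In these rounds, the differences $x_i\sigma-m_z\sigma-c_z$ are bounded. By Eq.~(\ref{proxy}), they have non-positive mean given the past, the names and the current value of $D$. By the strong law for martingales with bounded increments, their time average almost surely has upper limit at most zero. So the average loss of each follower has upper limit at most $\delta_0$, as claimed.

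As a first application, let
\begin{equation}
p_r=2^{-r}\binom{r}{\lfloor r/2\rfloor}\le\sqrt{\frac{2}{\pi r}}\qquad(r\ge1)
\end{equation}
be the largest probability of any one value of a sum of $r$ fair signs. It is non-increasing in $r$. For $h\ge2$, the plan in which everyone tosses a fair coin costs at most $p_{h-1}W$. As $p_1=1/2$, this completes the proof that $V(2,1)=1/4$.

We now construct better plans. If $W=0$, any plan will do. Otherwise, relabel the names so that $\lambda_1\ge\lambda_2\ge\cdots$, and deal them in this order onto two piles, called heavy and light. Each name is put on the light pile. If that pile becomes strictly heavier than the other, the two exchange labels.

Let $q$ be the last name that causes an exchange, and rescale the weights so that $\lambda_q=1$. Let $g\ge0$ be the difference between the piles just before $q$ is placed, and let $R=\sum_{z>q}\lambda_z$. At the end, $q$ is on the heavy pile and all later names are on the light pile. The final difference between the piles is therefore
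\begin{equation}
d=1-g-R\in[0,1].
\end{equation}
We use two kinds of plan.
\begin{itemize}
\item \emph{Plan I.} Put $m_z=+1$ on the heavy pile, and $m_z=-1$ on the light pile. All the $c_z$ vanish, and the cost is at most $d$.
\item \emph{Plan II, with bias $u\in[0,1]$.} The names before $q$ act as in Plan I. The name $q$ has $m_q=g+uR$, and all later names have $m_z=-u$. Then $\sum_z\lambda_zm_z=-g+(g+uR)-uR=0$, so the cost is $\sum_z\lambda_zc_z$, whichever restaurant wins.
\end{itemize}

For example, take five agents, one of them hostile, so that we aim at $\delta_0=1/5$. If the ledger reads $(1,0,0,\dots)$, Plan I sends only the first name to A. Its holder wins even if the hostile agent joins her. If the ledger reads $(1,1,1,0,\dots)$, Plan I costs $1$, which exceeds $W/5=3/5$. Plan II with $u=0$ instead sends the first two names to different restaurants, and lets all the others toss fair coins. A holder of the third name is then never the only one tossing a coin. She breaks a tie with probability at most $1/2$, so the cost is at most $1/2<3/5$.

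We return to the general case. Suppose that the heavy pile has at most $(a-1)/2$ names. As it is not empty, $a>1$, and so $(a-1)/2=N-f$. Under Plan I, at most $N$ agents then go to A, whatever the coalition does. Thus $\sigma=-1$, and the cost is $-d\le0$. \emph{From now on we assume that the heavy pile has at least $(a+1)/2$ names.}

The piles weigh $(W+d)/2$ and $(W-d)/2$, and each of the first $q$ names weighs at least $1$. So if the heavy pile holds $k$ of these names, then $W\ge2k-d$. If the light pile holds $k$ of them, then $W\ge2k+d$. Put $j=\max(q,a)$. We obtain
\begin{equation}
W\ge j+R,\qquad W\ge\begin{cases}j+1-d,&j\text{ odd},\\ j+d,&j\text{ even}.\end{cases}
\label{piles}
\end{equation}
The first bound follows from $W\ge q+R$ and $W\ge a+1-d\ge a+R$. For odd $j$, one of the piles holds at least $(j+1)/2$ of the first $q$ names. For even $j$ we have $j=q$, and either the heavy pile holds at least $j/2+1$ of them, or the light pile holds at least $j/2$.

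Since $d\le1$, Eq.~(\ref{piles}) gives $W\ge jd$ for odd $j$, and $W\ge(j+1)d$ for even $j$. In particular, Plan I always costs at most $W/a$. Under this plan $x_i=m_z$, so the ledger argument is valid even if the coalition sees the current choices. Together with Section~\ref{limits}, this proves (C). The same bounds show that
\begin{equation}
\text{if } j\ge h,\text{ then Plan I costs at most } W/h^*.
\label{case1}
\end{equation}

Now let $j<h$, put $r=h-j$, and consider Plan II with $u=0$. Fix a follower with name $z\ge q$. At least $h-q\ge r$ of the other followers have names that are at least $q$. If $z=q$, all of these toss fair coins, so $P_q\le p_r$. If $z>q$, one of them may hold the name $q$. Each outcome of her coin has probability at most $(1+g)/2$, so $P_z\le(1+g)p_r$. The cost is thus at most
\begin{equation}
\big[1-g^2+R(1+g)\big]p_r\le(1+g+R)\,p_r=(2-d)\,p_r.
\end{equation}
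The better of the two plans therefore costs at most
\begin{equation}
\kappa=\min\{d,\,(2-d)p_r\}\le\frac{2p_r}{1+p_r}.
\end{equation}
We claim that
\begin{equation}
\text{if } j<h \text{ and } j\ge3\sqrt r,\text{ then } \kappa\le W/h^*.
\label{case2}
\end{equation}
As $W\ge j$ and $h^*\le j+r+1$, it is sufficient that
\begin{equation}
j\ge\psi_r,\qquad\text{where}\quad\psi_r=\frac{2(r+1)p_r}{1-p_r}.
\end{equation}
The first four values of $\psi_r$ are $4$, $6$, $24/5$ and $6$. For $r\ge5$ we have $p_r\le5/16$, and so
$\psi_r\le\frac{32}{11}\cdot\frac65\sqrt{2r/\pi}<3\sqrt r$. This leaves only $(j,r)=(5,2)$ and $(3,1)$, both with $p_r=1/2$. In the first case $h^*=7$, and $7\kappa\le14/3<5\le W$. In the second case $h^*=5$, and Eq.~(\ref{piles}) gives $5\kappa\le d+4(1-d/2)=4-d\le W$. This proves the claim.

Suppose that $h-f\ge3\sqrt f$. Whenever $j<h$, we have $r\le h-a\le f$, and hence $j\ge a\ge3\sqrt r$. So Eqs.~(\ref{case1}) and (\ref{case2}) cover all cases, and we may take $\delta_0=1/h^*$. With Eq.~(\ref{blind}), this completes the proof of (A).

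We can now also prove (D). Fix a large integer $t_0$. On the days $1,\dots,t_0$, and on the days $t_0+k^2$ for $k\ge1$, the followers run the ID algorithm of Ref.~\cite{rd}. On the other days they run the ledger strategy. Each procedure ignores the days of the other. A follower for whom the ID algorithm prescribes no move goes to A.

If the attendance record shows that all IDs have been assigned, the followers suspend the ledger and play the cycle. Anyone left without an ID uses the ID $0$. If an impossible attendance is ever announced, in the ID algorithm or in the cycle, they resume the ledger strategy on all remaining days. All these switches depend only on the public record.

Either the cycle is eventually played forever with the predicted attendances, or the ledger is used on a set of days of density one. In the first case, the holder of any ID wins on $N$ days in every $2N+1$, even if the coalition has caused some IDs to be duplicated. This is at least the guarantee in question. In the second case, the ledger argument applies as before.

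When all agents follow the strategy, let $\tau$ be the number of steps taken by the ID algorithm. For fixed $N$, that algorithm is a finite Markov chain that can terminate from every state, so $\E[\tau^2]<\infty$. The extra delay is at most $\max(\tau-t_0,0)^2$, and its mean is below $\eta$ for large $t_0$.

\section{Guaranteed Payoff for a Large Number of Followers}
\label{large}

In this section, $o(1)$ refers to $h\to\infty$, and is uniform in all other parameters. Both the defense and the attack lead to the function
\begin{equation}
\Phi(R,v)=\frac{1-R^2(1-v)+Rv}{\sqrt v}=\frac{(1+R)(1-R+Rv)}{\sqrt v},\qquad 0<v\le1.
\end{equation}
For $R\le2/3$, its minimum over $v$ is $F(R)$. The minimum is attained at $v=1$ if $R\le1/2$, and at $v=(1-R)/R\ge1/2$ otherwise.

We begin with the defense. By Eqs.~(\ref{case1}) and (\ref{case2}), there is a plan of cost at most $W/h^*$ unless $j<h$ and $j<3\sqrt r$. In that remaining case, $r>h-3\sqrt h$. We use Plan II with $u=\sqrt{1-v}$. Here $v$ is the minimizer just described if $R\le2/3$, and $v=1/2$ if $R>2/3$.

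For any follower, at least $r-1$ of the others have names after $q$, and their choices have variance $v\ge1/2$ each. So Eq.~(\ref{llt}) gives $P_z\le(1+o(1))\sqrt{2/(\pi hv)}$ for every $z$. Also,
\begin{equation}
\sum_z\lambda_z(1-m_z^2)=1-(g+uR)^2+Rv\le1-R^2(1-v)+Rv.
\end{equation}
The cost is therefore at most $(1+o(1))\,\Phi(R,v)\sqrt{2/(\pi h)}$.

If $R\le2/3$, then $\Phi(R,v)=F(R)\le K_a(a+R)$. If $R>2/3$, then $\Phi(R,1/2)\le F(2/3)\le K_a(a+R)$, because $\Phi(R,1/2)$ decreases for $R\ge1/2$. By Eq.~(\ref{piles}), $a+R\le W$, so the cost is at most $(1+o(1))\beta W$. This proves the upper bound in Eq.~(\ref{main}).

Next we evaluate the constant. On $[1/2,2/3]$, the derivative of $\ln F$ has the sign of $1+R-4R^2$. So $F$ is largest at $R=(1+\sqrt{17})/8\approx0.640$, where $F^2=(107+51\sqrt{17})/128=\pi\gamma^2/2$. It follows that
\begin{equation}
\frac{\gamma}{(a+1)\sqrt h}\le\beta\le\frac{\gamma}{a\sqrt h}.
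\label{beta}
\end{equation}

We turn to the attack. If $a>2\sqrt h$, then $\beta<1/h^*$ for large $h$, and Eq.~(\ref{blind}) is all we need. So let $a\le2\sqrt h$. The coalition selects a set $I$ of $a$ followers as its main victims. Let $J$ be the set of the other $b=h-a$ followers. Fix $R\in[0,2/3]$, and give weight $1$ to each member of $I$, and weight $R/b$ to each member of $J$. The total weight is $a+R$. Since $b\le f$ and $f-b$ is even, all the values $D=-b,-b+2,\dots,b$ are available.

Condition on the complete record of earlier days, so that the followers' choices are independent, with some means $m_i$. Write $X_I$ and $X_J$ for the sums of the choices in the two sets, and define
\begin{equation}
u=-\frac1b\sum_{i\in J}m_i,\qquad v=\frac1b\sum_{i\in J}(1-m_i^2)\le1-u^2,\qquad \mu=\E[X_I]-Ru.
\end{equation}
By Eq.~(\ref{pivot}), the expected weighted loss for a given $D$ is
\begin{equation}
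L(D)=\mu\,\E[\sigma]+\sum_i\lambda_i(1-m_i^2)\,\Prob(S-x_i=0).
\label{LD}
\end{equation}
Let $L^*$ be its maximum over the above values of $D$. We show that, whatever the means are,
\begin{equation}
L^*\ge(F(R)-o(1))\sqrt{\frac{2}{\pi h}}.
\label{goal}
\end{equation}
As $\gamma<2$, we may assume that $L^*\le2/\sqrt h$. We test the followers against three moves of the coalition.

\emph{First move: imitate $J$ with reversed signs.} Take $D=-X_J'$, where $X_J'$ is an independent copy of $X_J$. Then $S=X_I+U$, where $U=X_J-X_J'$ is even, symmetric and independent of $X_I$. For an odd integer $x$,
\begin{equation}
\E[\sgn(x+U)]=\sgn(x)\,\Prob(|U|<|x|).
\end{equation}
Put $\theta=\Prob(|U|<|X_I|)$. Since $X_I$ is odd, we get $\E[X_I\sigma]\ge\theta\ge\Prob(U=0)$, and $|\E[\sigma]|\le\theta$. By Eq.~(\ref{pivot}), every member of $J$ has expected loss at least $-\theta$. Hence $L^*\ge(1-R)\theta$.

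By Chebyshev's inequality, $X_J$ lies within $2\sqrt{bv}$ of its mean with probability at least $3/4$. This range contains at most $2\sqrt{bv}+1$ of its possible values. The Cauchy--Schwarz inequality then gives
\begin{equation}
\frac{2}{\sqrt h}\ge L^*\ge\frac13\sum_y\Prob(X_J=y)^2\ge\frac{3}{16\,(2\sqrt{bv}+1)}.
\end{equation}
So for large $h$, we have $v\ge v_0$ for an absolute constant $v_0>0$. It follows that $|u|\le1-v_0/2$, and, again for large $h$,
\begin{equation}
|\E[X_I+X_J]|\le a+|u|\,b\le b-v_0h/4.
\label{room}
\end{equation}

\emph{Second move: crowd one restaurant.} Take $D=b$ if $\mu\ge0$, and $D=-b$ otherwise. The variance of $S$ is at most $h$. By Eq.~(\ref{room}) and Chebyshev's inequality, $\sigma=\sgn\,D$ with probability $1-o(1)$. The sum in Eq.~(\ref{LD}) is non-negative, so $L^*\ge|\mu|/2$ for large $h$. Thus $|\mu|\le4/\sqrt h$.

\emph{Third move: aim for a tie.} By Eq.~(\ref{room}), we can choose $D$ so that $|\E[S]|\le1$. The variance of $S$ is $bv+O(a)=(1+o(1))hv$, with $v\ge v_0$. By the Berry--Esseen theorem, $\E[\sigma]=o(1)$, so the first term in Eq.~(\ref{LD}) is $o(h^{-1/2})$. By Eq.~(\ref{llt}), for every follower $i$,
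\begin{equation}
\Prob(S-x_i=0)=(1+o(1))\sqrt{\frac{2}{\pi hv}}.
\end{equation}
Since $X_I$ is odd, $\E[X_I^2]\ge1$. Therefore
\begin{equation}
\sum_i\lambda_i(1-m_i^2)=\mathrm{Var}(X_I)+Rv\ge1-(Ru+\mu)^2+Rv\ge1-R^2(1-v)+Rv-o(1).
\end{equation}
Substituting in Eq.~(\ref{LD}) gives $L^*\ge(\Phi(R,v)-o(1))\sqrt{2/(\pi h)}$, which implies Eq.~(\ref{goal}).

The coalition now takes the value of $R$ that attains $K_a$, and plays a maximizing $D$ every day. As $F\ge1$, Eq.~(\ref{attack}) holds with $\delta_1=(1-o(1))\beta$. With Eq.~(\ref{blind}), this proves the lower bound in Eq.~(\ref{main}).

The threshold follows from Eq.~(\ref{beta}). If $h-f\ge(\gamma+\epsilon)\sqrt h$, then $h^*\beta\le\gamma/(\gamma+\epsilon)+o(1)$. If $h-f\le(\gamma-\epsilon)\sqrt h$, where we may assume $\epsilon<\gamma$, then $h^*\beta\ge\gamma/(\gamma-\epsilon)-o(1)$. Apply Eq.~(\ref{main}) with a sufficiently small tolerance in place of $\epsilon$. For large $h$, it gives $\delta=1/h^*$ in the first case, and $\delta>1/h^*$ in the second. This completes the proof of (B).

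\section{Summary and Concluding Remarks}
\label{summary}

We have studied the long-time payoff that a common strategy can guarantee to each of its followers, against a coalition of known size that sees all past choices. While the followers outnumber the coalition by at least $3\sqrt f$, each can be given the fair share of a game in which every pair of hostile agents has been removed. For large $h$, this remains possible down to a margin of about $1.256\sqrt h$, and no further. Once $f\ge N$, we have $a=1$ and $K_1=1$, so that fair coin tossing gives the smallest possible loss to leading order in $h$.

For $f=1$ and $N\ge2$, the $2N$ followers each receive at least $N/(2N+1)$. As at most $N$ agents win on any day, the remaining agent cannot get more than this either. So the strategy in (D) is a symmetric equilibrium for the long-time payoff, in which no single agent can push another below her fair share. By (C), a hostile agent who could foresee the followers' choices would hold one of them to $(N-1)/(2N-1)$. The coins tossed in Plan II are what remove this difference.

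The attack in Section~\ref{large} used only the independence of the followers' seeds. It works equally well against followers who have IDs, use different strategies, and see all past choices. The failure below the threshold is thus due to the lack of a shared secret source of randomness, and would not be cured by giving the followers identities.

Some questions remain open. Our strategy is tuned to a given bound $f$, and we do not know whether one strategy can be optimal for all $f$ at once. Below the threshold, we have found only the leading term of $\delta(h,f)$, apart from the three-agent case. Finally, we have not tried to make the ledger converge quickly. It would be interesting to know how long the time horizon of the agents must be for the protection to be worthwhile.

\end{document}
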